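# On Information Limits and Optimal State Size of Long-Context Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much long-range information a diffusion model can capture when each forward pass moves only $r$ bits between the two halves of a length-$L$ sequence. State-space, linear-attention and sliding-window denoisers all have such a bottleneck. An autoregressive model with an $r$-bit state captures at most $r$ bits. For diffusion models, we show that the answer is about $\sqrt{rL}$, even with unlimited denoising steps.

For the lower bound, we prove that on every data distribution the excess loss of masked diffusion is at least the mutual information between the halves minus $2\sqrt{rL\log q}$, where $q$ is the vocabulary size. A similar bound holds for Gaussian diffusion. For the upper bound, we construct distributions on which a bidirectional recurrent denoiser attains this limit up to a factor $L^{\epsilon}$, under both kinds of noise. Hence the least state size compatible with mutual information $L^\beta$ is $L^{\max\{0,2\beta-1\}+o(1)}$, whereas autoregressive models need $\Omega(L^\beta)$. For $\beta<1/2$, polylogarithmic state can suffice.

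## 1 Introduction

We study how the memory of a denoiser limits the long-range dependence that a diffusion model can learn. To avoid the quadratic cost of attention, many diffusion models use recurrent or linear-attention backbones [Yan et al., 2024; Xie et al., 2025]. Distant tokens in these networks interact through a small state. Meanwhile, the mutual information between the two halves of a text appears to grow like $L^\beta$, with reported exponents from about $0.5$ to $0.95$ [Hilberg, 1990; Dębowski, 2015; Chen et al., 2025].

For autoregressive models, the consequence is known. The L²M condition of Chen et al. [2025] says that the state must also grow like $L^\beta$. Its proof uses the fact that information crosses the midpoint only once. A diffusion model rereads the sequence at every step, so the same argument gives a bound proportional to the number of steps [FR, 2026]. With $L$ steps, that bound says nothing.

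> **Question 1.** Does a small state limit the information that a diffusion model captures when the number of steps is unlimited?

> **Question 2.** If so, what replaces the L²M condition? Can the state be much smaller than in an autoregressive model?

**Contributions.** We answer both questions for the variational loss, which is used to train these models and to report their likelihoods.

- **A Limit for Any Number of Steps.** A denoiser that moves $r$ bits across the midpoint per pass captures at most about $\sqrt{rL}$ bits (Theorem 3.1). This holds for every architecture and data distribution.
- **A Matching Recurrent Denoiser.** One forward and one backward recurrence can capture $L^{-\epsilon}\sqrt{rL}$ bits with negligible excess loss (Theorem 4.1). This determines the optimal state exponent (Corollary 4.2) and shows that the L²M condition fails for diffusion.
- **Tightness up to a Constant.** For masked diffusion and general denoisers, the lower bound is optimal up to a constant factor (Proposition 4.3).

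**Organization.** Section 2 defines the losses and denoisers. Section 3 states the lower bound, Section 4 the constructions, and Section 5 the limitations. Related work and all proofs are in the appendix.

**Notations.** Logarithms are base 2 and information is in bits. We write $H_2$ for binary entropy and $\mathrm{TV}$ for total variation distance. The length $L$ is even, $A$ and $B$ are the two halves of $[L]$, and $X_S=(X_i)_{i\in S}$. Constants in $O(\cdot)$ are absolute.

## 2 Background

### 2.1 Masked and Gaussian Diffusion

Time $t$ runs from pure noise to data.

**Masked Diffusion.** Let $X\in[q]^L$, and let $U_1,\dots,U_L$ be independent and uniform on $[0,1]$. Set $Y^t_i=X_i$ if $U_i\le t$, and mask position $i$ otherwise. A denoiser maps $(t,Y^t)$ to distributions $\hat p_i$ on $[q]$. For $S\subseteq[L]$, define

$$\ell_S(t)=\frac1{1-t}\,\mathbb E\sum_{i\in S\text{ masked}}\log\frac1{\hat p_i(X_i)},\qquad \mathcal L=\int_0^1\ell_{[L]}(t)\,dt .$$

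This is the negative evidence lower bound [Sahoo et al., 2024; Shi et al., 2024]. Its minimum is $H(X)$, attained by the posterior marginals. The *excess loss* is $\mathcal E=\mathcal L-H(X)$. It bounds the KL divergence from the data to the output of the continuous-time sampler.

**Gaussian Diffusion.** Let $X\in(\mathbb R^d)^L$ with $\mathbb E\|X\|^2\le dL$. Set $Y^t=tX+Z^t$, where $Z$ is a standard Brownian motion, so that $t$ is the signal-to-noise ratio. A denoiser maps $(t,Y^t)$ to an estimate $\hat X$. The variational loss up to ratio $\Gamma$ [Kingma et al., 2021] is

$$\ell_S(t)=\frac{\log e}2\,\mathbb E\|X_S-\hat X_S\|^2,\qquad \mathcal L=\int_0^\Gamma\ell_{[L]}(t)\,dt .$$

The function $t\mapsto I(X;Y^t)$ is concave, and its derivative is the least possible value of $\ell_{[L]}(t)$ [Guo et al., 2005]. The excess loss is therefore $\mathcal E=\mathcal L-I(X;Y^\Gamma)$. We embed a bit $x$ as $(-1)^x$.

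### 2.2 Denoisers with a Bottleneck

**Definition 2.1 (Bandwidth).** A denoiser has *bandwidth* $r\ge1$ if, for every $t$, two players holding $Y^t_A$ and $Y^t_B$ can compute its outputs on their own halves by exchanging at most $r$ bits. The protocol may depend on $t$ and use any number of rounds.

With $p$-bit numbers, a bidirectional recurrent layer of state dimension $m$ contributes $2mp$ to the bandwidth. A window of radius $m$ and width $d$ contributes $2mdp$. Linear attention with $m$ features contributes $O(mdp)$, since the players exchange partial sums. This includes the low-rank algorithm for softmax attention of Alman and Song [2023].

**Definition 2.2 (Recurrent Denoiser).** A *recurrent denoiser of state size $r$* computes

$$\alpha_i=\phi_{i,t}(\alpha_{i-1},Y^t_i),\qquad \omega_i=\psi_{i,t}(\omega_{i+1},\alpha_i,Y^t_i)$$

from fixed $\alpha_0,\omega_{L+1}$, and outputs $\chi_{i,t}(\alpha_i,\omega_i,Y^t_i)$ at position $i$. Each state has at most $r/2$ bits. The maps are arbitrary.

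Such a denoiser has bandwidth $r$, because the players only exchange $\alpha_{L/2}$ and $\omega_{L/2+1}$.

### 2.3 The Autoregressive Baseline

Suppose an autoregressive model summarizes $X_A$ by an $r$-bit state $M$. Its log-loss is at least $H(X_A)+H(X_B\mid M)$. Its excess over $H(X)$ therefore satisfies

$$\mathcal E\ge I(X_A;X_B)-r. \tag{2.1}$$

This is the L²M condition, written in terms of the loss.

## 3 Information Limits for Any Number of Steps

**Theorem 3.1 (Square-Root Limit).** Every denoiser of bandwidth $r$ satisfies the following, for every data distribution.

(a) For masked diffusion,
$$\mathcal E\ \ge\ I(X_A;X_B)-2\sqrt{rL\log q}.$$

(b) For Gaussian diffusion,
$$\mathcal E\ \ge\ I(Y_A^\Gamma;Y_B^\Gamma)-\sqrt{2rdL}\,\log\big(e(1+\Gamma)\big).$$

*Proof Sketch.* Suppose $r$ bits from $B$ make $A$ much more predictable at time $t$. Then $A$ can learn what those bits say about it by watching its own tokens for a further time $\delta$. Over the whole process, the messages are worth at most $r/\delta$ plus the cost of this delay, which is about $\delta L$. We balance the two terms. The proof is in Appendix B. ∎

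**Remark 3.1 (Finitely Many Steps).** The usual finite-step objective is $\sum_k(t_{k+1}-t_k)\ell_{[L]}(t_k)$. This equals the loss of the denoiser that first degrades $Y^t$ to the preceding grid time, token by token, with fresh randomness. Conditioning on that randomness shows that Theorem 3.1 covers every grid.

**Remark 3.2 (Comparing with Existing Works).** Counting bits over $N$ steps, as in [FR, 2026], bounds the captured information by $Nr$. For a fixed vocabulary, Theorem 3.1 is stronger once $N\gg\sqrt{L/r}$. In particular, capturing $\Omega(L)$ bits requires bandwidth $\Omega(L)$, whatever $N$ is.

The same proof gives a scaling law in the state size.

**Corollary 3.2 (Loss per Token).** Let a stationary source satisfy $H(X_1,\dots,X_n)\ge hn+cn^\beta$ for all $n$, where $c>0$ and $1/2<\beta<1$. There is $c'=c'(c,\beta,q)>0$ such that masked recurrent denoisers of state size $r$ satisfy

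$$\liminf_{L\to\infty}\ \mathcal L/L\ \ge\ h+c'\,r^{-(1-\beta)/(2\beta-1)}.$$

## 4 Optimal State Size

### 4.1 Recurrent Denoisers Attain the Limit

The gap between (2.1) and Theorem 3.1 is real.

**Theorem 4.1 (Matching Construction).** For every $\epsilon>0$ there is $C$ such that the following holds for all large $L$ and all $(\log L)^C\le r\le L$. There is a distribution on $\{0,1\}^L$ with

$$I(X_A;X_B)\ \ge\ L^{-\epsilon}\sqrt{rL}$$

that has recurrent denoisers of state size $r$ with $\mathcal E\le L^{-2}$, both for masked diffusion and for Gaussian diffusion with any $\Gamma\le L$.

*Proof Sketch.* We build a linear code recursively. Each level takes nearly $\sqrt b$ independent codewords from the previous level, with different rates, and mixes them into a word $b$ times longer. The mutual information thus grows almost like the square root of the length.

At any fixed noise level, all but one of these codewords are easy to handle. Those of low rate can be decoded locally. Those of high rate cannot be distinguished from uniform bits. The denoiser recurses on the single remaining codeword, so its state grows only additively with the depth. The proof is in Appendix D.1. ∎

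**Corollary 4.2 (Optimal State Exponent).** Fix $\beta\in(0,1)$. Consider masked diffusion, or Gaussian diffusion with $4\ln L\le\Gamma\le L$. Let $r_\beta(L)$ be the least state size of a recurrent denoiser that has $\mathcal E\le L^{-2}$ on some binary distribution with $I(X_A;X_B)\ge L^\beta$. Then

$$r_\beta(L)=L^{\max\{0,\,2\beta-1\}+o(1)},$$

and $r_\beta(L)$ is at most polylogarithmic when $\beta<1/2$. The exponent is unchanged if we allow $\mathcal E\le L^\beta/2$, or allow all denoisers of bandwidth $r$.

**Remark 4.1 (Separation from Autoregressive Models).** The masked model of Theorem 4.1 generates samples within total variation $1/L$ of the data, by Pinsker's inequality. By continuity of entropy, the samples have mutual information $I(X_A;X_B)-O(1)$. Polylogarithmic state therefore generates $L^{1/2-\epsilon}$ bits of mutual information. By (2.1), an autoregressive model needs a state of about that many bits to fit the same data.

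### 4.2 Tightness up to a Constant

**Proposition 4.3.** There is an absolute constant $C$ such that the following holds for all large $L$ and all $C\log^2L\le r\le L$. Some distribution on $\{0,1\}^L$ with $I(X_A;X_B)\ge\sqrt{rL}/C$ has a masked denoiser of bandwidth $r$ with $\mathcal E\le L^{-2}$.

*Proof Sketch.* We hide secrets in blocks of $A$ that become decodable at staggered times. A block needs help from $B$ only when it is almost decodable, and few blocks are in that condition at once. The proof is in Appendix D.3. ∎

## 5 Discussion and Concluding Remarks

For a fixed vocabulary, the autoregressive requirement $r\gtrsim I(X_A;X_B)$ becomes $r\gtrsim I(X_A;X_B)^2/L$ for diffusion, and this cannot be improved.

**Guidance for Architectures.** If $\beta>1/2$, the bandwidth must grow polynomially with the context length for the loss to be near optimal. Extra steps cannot replace it. If $\beta<1/2$, mutual information alone does not rule out a polylogarithmic state.

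**Limitations and Future Direction.** Like the L²M condition, our condition is necessary but not sufficient for a given distribution. Theorem 3.1 concerns the variational loss with a common noise schedule for all tokens. It does not constrain a network that samples well despite a large loss. Theorem 4.1 counts state and makes no claim about training or the cost of the transition maps. We leave open whether its factor $L^{-\epsilon}$ can be removed.

## Appendix

## A Related Works

**Bottlenecks in Sequence Models.** The closest work is Chen et al. [2025], which treats autoregressive models. Two-party simulation is a standard route to lower bounds for sequence models [Sanford et al., 2023; Arora et al., 2024]. For diffusion, [FR, 2026] bounds the growth of mutual information per round and derives round lower bounds for local denoisers. [PS, 2026] relates masked diffusion with restricted steps to point-to-set correlations. Our lower bound needs neither locality nor a limit on the number of rounds.

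**Techniques.** Lemma B.1 is in the spirit of the area theorem [Ashikhmin et al., 2004] and of pinning arguments [Montanari, 2008; El Alaoui and Montanari, 2022]. Our construction uses generalized concatenation and multistage decoding [Blokh and Zyablov, 1974; Imai and Hirakawa, 1977], coset coding [Wyner, 1975], and the synthetic channels of Arıkan [2009]. The factor $\sqrt b$ per level also appears in polar codes with large kernels [Guruswami et al., 2020; Fazeli et al., 2021; Wang and Duursma, 2021]. The new ingredient is a choice of rates that leaves only one component code undecided at each noise level.

## B Proofs of Section 3

Write $F_S(t)=I(X_S;Y^t_S)$.

### B.1 Auxiliary Lemma

**Lemma B.1 (Window Inequality).** Let $M$ be a finite-valued function of $Y^t$. Suppose the outputs on $S$ at time $t$ are determined by $(Y^t_S,M)$. Then for $\delta>0$, with $t+\delta\le1$ in the masked case,

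$$F_S(t+\delta)-F_S(t)\le H(M\mid Y^t_S)+\delta\,\ell_S(t).$$

*Proof.* Since $X_S\to Y_S^{t+\delta}\to Y_S^t$ is a Markov chain, the left side equals

$$I(X_S;Y_S^{t+\delta}\mid Y_S^t)\le H(M\mid Y_S^t)+I(X_S;Y_S^{t+\delta}\mid Y_S^t,M).$$

We bound the last term.

In the masked case, let $R\subseteq S$ be the set of newly revealed positions. Given $(X,Y^t)$, it contains each masked position of $S$ independently with probability $\delta/(1-t)$. The last term is therefore

$$H(X_R\mid R,Y_S^t,M)\le\mathbb E\sum_{i\in R}\log\frac1{\hat p_i(X_i)}=\delta\,\ell_S(t).$$

In the Gaussian case, given $(X,Y^t)$, the increment $Y_S^{t+\delta}-Y_S^t$ has law $N(\delta X_S,\delta I)$. The law $N(\delta\hat X_S,\delta I)$ depends only on $(Y_S^t,M)$. So the last term is at most the expected KL divergence between these laws, which is $\delta\,\ell_S(t)$. ∎

### B.2 Main Proof of Theorem 3.1

Let $M$ be the transcript at time $t$, padded to $r$ bits. Each bit is determined by the earlier bits and its sender's input. By the chain rule,

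$$H(M\mid Y_A^t)+H(M\mid Y_B^t)\le r.$$

Put $\Phi=F_A+F_B$. Adding Lemma B.1 for $A$ and $B$ gives

$$\ell_{[L]}(t)\ge\frac{\Phi(t+\delta)-\Phi(t)-r}{\delta}. \tag{B.1}$$

**Proof of (a).** Let $\delta=\sqrt{r/(L\log q)}$. The claim is trivial if $\delta\ge1$. The function $\Phi$ is $(L\log q)$-Lipschitz, with $\Phi(0)=0$ and $\Phi(1)=H(X_A)+H(X_B)$. Integrating (B.1) over $[0,1-\delta]$ gives

$$\mathcal L\ge\frac1\delta\int_{1-\delta}^1\Phi-\frac1\delta\int_0^\delta\Phi-\frac r\delta\ \ge\ \Phi(1)-\delta L\log q-\frac r\delta .$$

Subtracting $H(X)$ proves (a).

**Proof of (b).** The function $\Phi$ is concave and nondecreasing. By the capacity of the Gaussian channel, $\Phi(t)\le\frac{dL}2\log(1+t)$. Take $\delta=\eta(1+t)$ in (B.1). Concavity gives $\ell_{[L]}(t)\ge\Phi'(t+\delta)-r/\delta$, and hence

$$\begin{aligned}\mathcal L&\ge\frac{\Phi((1+\eta)\Gamma+\eta)-\Phi(\eta)}{1+\eta}-\frac r\eta\ln(1+\Gamma)\\ &\ge\Phi(\Gamma)-\eta\Phi(\Gamma)-\Phi(\eta)-\frac r\eta\ln(1+\Gamma)\\ &\ge\Phi(\Gamma)-\Big(\frac{\eta dL}2+\frac r\eta\Big)\log\big(e(1+\Gamma)\big).\end{aligned}$$

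Choose $\eta=\sqrt{2r/(dL)}$. The noises on the two halves are independent, so $\Phi(\Gamma)-I(X;Y^\Gamma)=I(Y_A^\Gamma;Y_B^\Gamma)$. This proves (b). ∎

### B.3 Proof of Corollary 3.2

The outputs on an interval $S$ of length $n$ are determined by $Y_S^t$ and the two incoming states, which have $r$ bits in total. Lemma B.1 and the integration in part (a) give

$$\int_0^1\ell_S(t)\,dt\ge H(X_S)-2\sqrt{rn\log q}.$$

For $n=\lceil(16r\log q/c^2)^{1/(2\beta-1)}\rceil$, the right side is at least $hn+cn^\beta/2$. Sum over $\lfloor L/n\rfloor$ disjoint intervals. ∎

## C Supplementary Background: Symmetric Channels

A *symmetric channel* sends a bit $x$ to $y=(-1)^x\Lambda$, where the real noise $\Lambda$ is independent of $x$. Masking corresponds to $\Lambda\sim\mathrm{Bernoulli}(t)$, and Gaussian noise to $\Lambda\sim N(t,t)$.

For a uniform input, let $\mu(y)=\mathbb E[(-1)^x\mid y]$. This is an odd function and a sufficient statistic. The capacity of the channel is

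$$I(x;y)=1-\mathbb E H_2\big(\tfrac{1+\mu}2\big)\le\mathbb E|\mu|,$$

and $\mathbb E|\mu|$ is the total variation distance between its two output laws.

Now take $b$ independent symmetric channels, and let $Q$ be the output law for a uniform input. The output for input $x\in\mathbb F_2^b$ has $Q$-density

$$\rho_x(y)=\prod_{i}\big(1+(-1)^{x_i}\mu_i(y_i)\big).$$

The law $Q$ is invariant under sign changes, and

$$2^{-b}\sum_x\rho_x(y)=1,\qquad \rho_x\big((-1)^{x'}y\big)=\rho_{x+x'}(y). \tag{C.1}$$

The *information density* is $\iota=\log\rho_0(\Lambda)$. Its mean is the sum of the capacities.

**Lemma C.1.** There is an absolute constant $c>0$ such that:

(a) $\Pr(|\iota-\mathbb E\iota|\ge s\sqrt b)\le2e^{-cs^2}$ for $0<s\le\sqrt b$.

(b) If the channels are identical, then $\Pr(\iota\in T)=O(|T|/\sqrt b)$ for every interval $T\subseteq[b/5,4b/5]$ of length at least 1.

*Proof.* Given $|\mu_i|=\theta$, the $i$-th summand $\iota_i$ equals $\log(1\pm\theta)$ with probability $(1\pm\theta)/2$. Thus $\iota_i\le1$ and $\mathbb E2^{-\iota_i}\le1$. The summands are uniformly subexponential, so (a) is Bernstein's inequality.

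For (b), let $z$ be the capacity. If $z\notin[1/10,9/10]$, Chebyshev's inequality gives the bound $O(1/b)$. Otherwise, consider

$$\sum_\pm\frac{1\pm\theta}2\big(\log(1\pm\theta)-z\big)^2 .$$

This function of $(\theta,z)$ is continuous and positive on $[0,1]\times[1/10,9/10]$. So the variance of $\iota_i$ is bounded below by an absolute constant, and the Berry–Esseen theorem gives (b). ∎

The next lemma combines threshold decoding [Shannon, 1957] with channel resolvability [Han and Verdú, 1993; Hayashi, 2006]. We prove it in the form we need.

**Lemma C.2 (Random Linear Codes).** Fix $b$ independent symmetric channels and $s>0$. Let $G\in\mathbb F_2^{k\times b}$ be uniformly random. There is $\xi=\xi(G)\ge0$ with $\mathbb E\xi\le2^{1-s/2}$ such that:

(a) Some decoder, which may abstain, has the following property for every input $vG$. It returns a wrong message with probability at most $\xi$. It fails to return $v$ with probability at most $\Pr(\iota<k+s)+\xi$.

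(b) Consider $Q$ and, for each fixed $x$, the output law for the input $x+vG$ with $v$ uniform. Any two of these laws are within total variation $\Pr(\iota>k-s)+\xi$.

*Proof.* For (a), return $v'$ if it is the only message with $\rho_{v'G}(y)\ge2^{k+s}$, and abstain otherwise. By (C.1), the true message fails this test with probability $\Pr(\iota<k+s)$. Some other message passes with probability

$$\xi_1=\Pr_\Lambda\big(\exists\,v'\ne0:\ \rho_{v'G}(\Lambda)\ge2^{k+s}\big).$$

Each such $v'G$ is uniform. Markov's inequality and a union bound give $\mathbb E\xi_1\le2^{-s}$.

For (b), let $\rho'_x=\rho_x\mathbf 1\{\rho_x\le2^{k-s}\}$ and $\bar\rho=2^{-b}\sum_x\rho'_x$. For every $x$, the truncation removes mass exactly $p=\Pr(\iota>k-s)$. By (C.1), the quantity

$$\xi_2=\Big\|2^{-k}\sum_v\rho'_{x+vG}-\bar\rho\Big\|_{L^1(Q)}$$

does not depend on $x$. For uniform $x$ and $G$, the points $x+vG$ are uniform and pairwise independent. So at each $y$ the average over $v$ has variance at most $2^{-k}2^{k-s}$, which gives $\mathbb E\xi_2\le2^{-s/2}$.

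Each law in (b) is the sum of a measure within $\xi_2$ of $\bar\rho\,Q$ in $L^1$ and a positive measure of mass $p$. This proves (b). Take $\xi=\xi_1+\xi_2$. ∎

## D Proofs of Section 4

Throughout, $L$ is large and $s=\lceil20\log L\rceil$. For binary data, $p_i$ is the posterior probability that $X_i=1$, and $\hat p_i\in[0,1]$ is its estimate. Both constructions choose the data distribution at random.

**Lemma D.1 (From Posteriors to Losses).** Suppose $\mathbb E|\hat p_i-p_i|\le L^{-8}$ for all $i$ and $t$, where the expectation includes the choice of distribution. Then these estimates give a denoiser with expected excess loss $o(L^{-2})$. This holds for masked diffusion and for Gaussian diffusion with $\Gamma=L$.

*Proof.* In the Gaussian case, output $1-2\hat p_i$. The expected excess loss is

$$2\log e\int_0^L\sum_i\mathbb E(\hat p_i-p_i)^2\,dt=O(L^{-6}).$$

In the masked case, clip $\hat p_i$ to $[\eta,1-\eta]$ with $\eta=L^{-4}$. Let $D_i$ be the KL divergence from the posterior to the clipped estimate. Then $D_i\le\log(1/\eta)$. Bounding KL by $\chi^2$ also gives $\mathbb ED_i=O((L^{-8}+\eta^2)/\eta)=O(\eta)$. The expected excess loss is

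$$\int_0^1\frac1{1-t}\sum_i\mathbb E\big[D_i\mathbf 1\{i\text{ masked}\}\big]\,dt.$$

Use the second bound for $t\le1-\eta$ and the first for $t>1-\eta$. The total is $O(L\eta\log(1/\eta))=o(L^{-2})$. ∎

### D.1 Proof of Theorem 4.1

#### D.1.1 The Distribution

Fix an even integer $K\ge\max\{6,4/\epsilon\}$, and set

$$b=s^K,\qquad w=\frac{\sqrt b}{s^2},\qquad D=\Big\lfloor\frac{s^2\sqrt b}3\Big\rfloor,\qquad \kappa_u=\lceil b/4\rceil+uD\quad(u\in[w]).$$

All $\kappa_u$ lie in $[b/4,3b/4]$. Let $G_1,G_2,\dots$ be independent uniform binary matrices with $\lfloor3b/4\rfloor$ rows and $b$ columns. Write $G_j^\kappa$ for the first $\kappa$ rows of $G_j$.

For $\kappa\in\{\kappa_1,\dots,\kappa_w\}$, we define a distribution $P_{j,\kappa}$ on words of length $2b^j$. Let $P_{0,\kappa}$ be uniform on $\{00,11\}$. For $j\ge1$:

1. Draw independent *rows* $c^1,\dots,c^\kappa$ of length $2b^{j-1}$. Take $c^u\sim P_{j-1,\kappa_u}$ for $u\le w$, and take $c^u$ uniform for $u>w$.
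2. Encode each *column* $c_a=(c_a^1,\dots,c_a^\kappa)$ as the length-$b$ *block* $c_aG_j^\kappa$. Concatenate the blocks in order.

Suppose all the matrices have full row rank. Then each half of the word is in bijection with the corresponding halves of the rows. The rows are independent, so each level multiplies the mutual information between the halves by $w$. Under $P_{j,\kappa}$, it equals $w^j$.

#### D.1.2 The Denoiser

**Lemma D.2.** Let $j\ge1$ with $2b^j\le L$, and let $\kappa\in\{\kappa_1,\dots,\kappa_w\}$. Observe each bit of $X\sim P_{j,\kappa}$ through a fixed symmetric channel $W$. There is a recurrent denoiser, depending on $W$ and $G_1,\dots,G_j$, whose two states have at most $jb^2(s+2)$ bits each, such that

$$\mathbb E|\hat p_i-p_i|=O(jL2^{-s/2})\qquad\text{for every }i.$$

The expectation includes $G_1,\dots,G_j$.

*Proof.* We use induction on $j$, and show that each level adds $O(L2^{-s/2})$ to the error.

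**Step 1: Round the Observations.** Replace $y_i$ by $\bar y_i$, obtained by rounding $\mu(y_i)$ toward zero to a multiple of $2^{-s}$. This gives a symmetric channel whose outputs have $s+2$ bits.

The word $X$ is a linear image of uniform bits, so each $X_i$ is uniform or constant. Its posteriors given $y_i$ and given $\bar y_i$ differ by at most $2^{-s}$. Since the channel is memoryless,

$$I(X;y\mid\bar y)\le\sum_iI(X_i;y_i\mid\bar y_i)\le LH_2(2^{-s}).$$

By Pinsker's inequality, rounding changes $p_i$ by $O(L2^{-s/2})$ in expectation. From now on, $W$ and $y$ denote the rounded channel and its output.

If $j=1$, the forward sweep stores all $2b$ observations. The backward sweep computes all posteriors and stores them to precision $2^{-s}$. This proves the base case. Assume $j\ge2$.

**Step 2: Define One Channel per Row.** Write $G=G_j^\kappa$. Let $y_a$ and $\Lambda_a$ be the observation and noise in block $a$. For $u\in[w]$, define

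$$m_u(y_a,v_{<u})=\frac{\sum_{v_u,\dots,v_\kappa}(-1)^{v_u}\rho_{vG}(y_a)}{\sum_{v_u,\dots,v_\kappa}\rho_{vG}(y_a)},$$

with $0/0=0$. This is the posterior mean of $(-1)^{v_u}$ given $(y_a,v_{<u})$ when the column $v$ is uniform. By (C.1), for the actual column $c_a$,

$$m_a^u:=m_u(y_a,c_a^{<u})=(-1)^{c_a^u}\,m_u(\Lambda_a,0). \tag{D.1}$$

Thus $m^u=(m_a^u)_a$ is the row $c^u$ observed through independent uses of a symmetric channel $W_u$. This holds whatever the law of the other rows. The channel $W_u$ depends on $G_j$ but not on $G_1,\dots,G_{j-1}$. Its capacity is $z_u=I(v_u;y_a\mid v_{<u})$, for uniform $v$.

**Step 3: At Most One Row Is Near Capacity.** Let $\iota$ be the information density of $b$ uses of $W$. Apply Lemma C.2 to rows $u,\dots,\kappa$ of $G$, for each $u\le w+1$. By Markov's inequality, all the resulting $\xi$ are at most $1/b$, except with probability $O(wb2^{-s/2})$. We charge this exception to the error and fix a $G_j$ outside it.

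Capacity is at most the total variation between the output laws. So Lemma C.2(b), for rows $u+1,\dots,\kappa$, gives

$$z_u\le\Pr(\iota>\kappa-u-s)+1/b .$$

Next use the decoder of Lemma C.2(a) for rows $u,\dots,\kappa$. Unless it abstains, $v_u$ is determined by its output and the indicator that the returned first bit is wrong. Hence $1-z_u\le\Pr(\text{abstain})+H_2(1/b)$, and

$$z_u\ge\Pr(\iota\ge\kappa-u+1+s)-1/b-H_2(1/b).$$

Subtracting these bounds and using Lemma C.1(b),

$$z_{u+1}-z_u\le\Pr\big(|\iota-(\kappa-u)|<s+1\big)+2/b+H_2(1/b)=O(s/\sqrt b).$$

Since $\kappa_{u+1}-\kappa_u=D$, the sequence $bz_u-\kappa_u$ decreases by at least $D/2$ at every step. Let $u^*$ minimize its absolute value. Every other term has absolute value at least $D/4\ge3s\sqrt b$. Therefore

$$bz_u\ge\kappa_u+3s\sqrt b\quad(u<u^*),\qquad bz_u\le\kappa_u-3s\sqrt b\quad(u^*<u\le w). \tag{D.2}$$

**Step 4: Earlier Rows Can Be Decoded Locally.** Let $u<u^*$. Each length-$b$ block of $c^u$ is a codeword of $G_{j-1}^{\kappa_u}$, and this matrix is independent of $W_u$. By (D.2) and Lemmas C.1(a) and C.2(a), the block is recovered from the corresponding $b$ entries of $m^u$, except with expected probability $O(2^{-s/2})$.

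There are at most $L$ such blocks over all rows. If all these decodings succeed, we can compute $m^1,c^1,m^2,c^2,\dots,m^{u^*}$ from $y$, in that order. This procedure fails with probability $O(L2^{-s/2})$. It acts separately on each *group* of $b$ consecutive columns, which occupies $b^2$ consecutive positions of $X$.

**Step 5: Later Rows Can Be Treated as Uniform.** Fix a position $i$ in block $a$. For $u^*\le u\le w$, let $\mathbb P_u$ be the law obtained by replacing all rows after $u$ with uniform rows. The true law is $\mathbb P_w$. We compare the laws of $(c^{<u^*},y,X_i)$ under $\mathbb P_u$ and $\mathbb P_{u-1}$, for $u>u^*$.

Condition on $c^{<u}$, which has the same law under both. The rows after $u$ are uniform, so the blocks are generated independently from the entries of $c^u$. For $a'\ne a$, the statistic $m^u_{a'}$ is sufficient for $c^u_{a'}$, so $y_{a'}$ can be simulated from it. The pair $(y_a,X_i)$ can be simulated from $c_a^u$. It therefore suffices to compare the laws of

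$$\big((m^u_{a'})_{a'\ne a},\ c_a^u\big).$$

This is $c^u$ observed through $W_u$, with one coordinate observed without noise.

Under $\mathbb P_{u-1}$, the row $c^u$ is uniform. Under $\mathbb P_u$, condition on the first $w$ rows used to build it. Its blocks are then independent, each of the form $x+vG'$. Here $v$ is uniform, and $G'$ consists of rows $w+1,\dots,\kappa_u$ of $G_{j-1}$.

The information density of each block has mean at most $bz_u+1$. By (D.2), this is at most $(\kappa_u-w)-s-s\sqrt b$. Lemmas C.1(a) and C.2(b) bound the expected total variation for the block by $O(2^{-s/2})$. Summing over blocks and rows gives

$$\mathbb E\,\mathrm{TV}(\mathbb P_w,\mathbb P_{u^*})=O(L2^{-s/2})\qquad\text{on }(c^{<u^*},y,X_i). \tag{D.3}$$

**Step 6: Recurse on the Remaining Row.** Let $\pi_a=\Pr(c_a^{u^*}=1\mid m^{u^*})$. By (D.1), this is a posterior marginal of $P_{j-1,\kappa_{u^*}}$ observed through $W_{u^*}$.

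Let $f_i(v)$ be the probability under $\mathbb P_{u^*}$ that $X_i=1$, given $y_a$, $c_a^{<u^*}$ and $c_a^{u^*}=v$. Set it to zero if this event is impossible. Under $\mathbb P_{u^*}$, the vector $m^{u^*}$ is sufficient for $c^{u^*}$, and the blocks are independent given $c^{\le u^*}$. Hence

$$\tilde p_i:=(1-\pi_a)f_i(0)+\pi_af_i(1)=\mathbb P_{u^*}(X_i=1\mid y,c^{<u^*}).$$

The denoiser runs Step 4 and passes the resulting $m^{u^*}$ to the denoiser of level $j-1$ for $W_{u^*}$. It substitutes that denoiser's output $\hat\pi_a$ for $\pi_a$ in the formula above, and rounds to precision $2^{-s}$. Call the result $\hat p_i$. Abstentions are replaced by zeros.

Let $p_i^+=\mathbb P_w(X_i=1\mid y,c^{<u^*})$. The variable $\operatorname{sign}(p_i^+-\tilde p_i)(X_i-\tilde p_i)$ lies in $[-1,1]$. It has mean $\mathbb E|p_i^+-\tilde p_i|$ under $\mathbb P_w$ and mean zero under $\mathbb P_{u^*}$. So $\mathbb E|p_i^+-\tilde p_i|$ is at most twice the distance in (D.3).

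Since $p_i=\mathbb E[p_i^+\mid y]$ and $\hat p_i$ is a function of $y$, Jensen's inequality gives

$$\mathbb E|p_i-\hat p_i|\le\mathbb E|p_i^+-\hat p_i|\le O(L2^{-s/2})+\mathbb E\big|\pi_a-\hat\pi_a(m^{u^*})\big|.$$

The first term collects (D.3), the failure probability in Step 4, and the rounding. The induction hypothesis bounds the second, because $G_1,\dots,G_{j-1}$ are independent of $G_j$.

**Step 7: Count the State.** Call the denoiser of level $j-1$ the inner denoiser. The forward state stores the observations seen so far in the current group, together with the inner forward state at the start of that group. When a new group begins, it runs Step 4 on the full buffer, advances the inner state by $b$ steps, and clears the buffer.

At the last position of a group, the backward sweep reads the full buffer and the stored inner state. It recomputes the group's $b$ inner inputs and forward states, and runs $b$ inner backward steps. It then stores the group's $b^2$ outputs together with the inner backward state.

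Each state exceeds its inner counterpart by at most $b^2(s+2)$ bits. This completes the induction. ∎

#### D.1.3 Main Proof of Theorem 4.1

Let $r_0=b^2s^2$ and $C=2K+3$, so that $r_0\le(\log L)^C\le r$. Put $N=\lfloor r/r_0\rfloor$. Let $J$ be the largest integer with $2Nb^J\le L$. Then $1\le J\le\log L$, and the denoiser of Lemma D.2 at level $J$ has state size at most $r_0$.

Interleave $N$ independent words from $P_{J,\kappa_1}$. Pad both ends equally with zeros to reach length $L$. Running the $N$ denoisers side by side takes state size at most $r$. For both kinds of noise and every $t$, Lemma D.2 gives

$$\mathbb E|\hat p_i-p_i|=O(L^{-9}\log L)\le L^{-8}.$$

By Lemma D.1 and Markov's inequality, both excess losses are at most $L^{-2}$ with probability $1-o(1)$ over the matrices. The Gaussian excess loss is nondecreasing in $\Gamma$, so this covers all $\Gamma\le L$. All $J$ matrices have full row rank except with probability $J2^{-b/4}$. Fix matrices with all these properties.

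The midpoint bisects each of the $N$ words. We have $w=b^{1/2-2/K}$, $L/(2Nb)<b^J\le L$ and $N\ge r/(2r_0)$. Therefore

$$I(X_A;X_B)=Nw^J\ge L^{-2/K}\sqrt{\frac{NL}{2b}}\ge L^{-\epsilon/2}\sqrt{\frac{rL}{4br_0}}\ge L^{-\epsilon}\sqrt{rL}.$$

This proves the theorem. ∎

### D.2 Proof of Corollary 4.2

For the upper bound, apply Theorem 4.1 with small $\epsilon$ and $r=\lceil L^{\max\{0,2\beta-1\}+2\epsilon}\rceil$. If $\beta<1/2$, we may instead take $\epsilon=1/2-\beta$ and $r=\lceil(\log L)^C\rceil$.

The masked lower bound is Theorem 3.1(a). In the Gaussian case, the sign of $Y_i^\Gamma$ is wrong with probability at most $e^{-\Gamma/2}\le L^{-2}$. Fano's inequality gives

$$I(Y_A^\Gamma;Y_B^\Gamma)\ge I(X_A;X_B)-H(X_A\mid Y_A^\Gamma)-H(X_B\mid Y_B^\Gamma)\ge L^\beta-LH_2(L^{-2}).$$

If $\mathcal E\le L^\beta/2$, Theorem 3.1(b) now yields $r=\Omega(L^{2\beta-1}/\log^2L)$. ∎

### D.3 Proof of Proposition 4.3

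We use the fact that a uniform $k\times k'$ binary matrix has rank $\min\{k,k'\}$ except with probability $2^{-|k-k'|}$.

**The Distribution.** For a large constant $C_1$, now set $b=\lceil C_1s\sqrt{L/r}\rceil$ and $n=\lfloor L/(2b)\rfloor$. For $k\in[n]$, independently choose a uniform integer $\kappa_k\in[b/2,3b/4]$ and a uniform matrix $G_k\in\mathbb F_2^{\kappa_k\times b}$. Also choose a uniform $G_0\in\mathbb F_2^{ns\times L/2}$.

To sample $X$, draw uniform secrets $\sigma_1,\dots,\sigma_n\in\mathbb F_2^s$. The left half consists of the blocks $(\sigma_k,v_k)G_k$, with fresh uniform $v_k$, padded with zeros. The right half is $(\sigma_1,\dots,\sigma_n)G_0$. With probability $1-o(1)$, all the matrices have full row rank. In that case,

$$I(X_A;X_B)=ns=\Omega(\sqrt{rL}/C_1).$$

**The Protocol.** Fix $t$. Each claim below fails with probability $O(L2^{-s})$ over the distribution and the mask. Let $N_k$ be the number of revealed bits in block $k$. There are three cases.

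- If $N_k>\kappa_k+3s$, the revealed bits determine the block.
- If $N_k<\kappa_k-3s$, the revealed bits and any one further bit are jointly uniform given $\sigma_k$.
- Otherwise, call the block *critical*.

Suppose $t\le1/3$. Since $b\ge C_1s$, Hoeffding's inequality puts every block in the second case. The masked bits in these blocks have uniform posteriors, and the left observations are independent of the right half. No communication is needed.

Suppose $t>1/3$. At least $L/8$ bits on the right are revealed. Since $ns\le L/(2C_1)$, they determine all the secrets. Given the secrets, the left blocks are independent, and only critical blocks need their secret to compute posteriors. The left player sends the indices of the critical blocks, and the right player returns their secrets. Both then have exact posteriors.

The $\kappa_k$ are uniform, so blocks are critical independently, each with probability $O(s/b)$. By the Chernoff bound, there are $O(ns/b+s)$ critical blocks. Each costs $O(s)$ bits, so the communication is

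$$O(Ls^2/b^2+s^2)=O(r/C_1^2+s^2)\le r$$

for large enough $C_1$ and $C$. The players stop if they would exceed $r$ bits.

Thus $\mathbb E|\hat p_i-p_i|=O(L2^{-s})$ for all $i$ and $t$. Lemma D.1 and Markov's inequality give a full-rank choice with $\mathcal E\le L^{-2}$. ∎

## References

- J. Alman and Z. Song. Fast attention requires bounded entries. *NeurIPS*, 2023.
- E. Arıkan. Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Trans. Inf. Theory*, 2009.
- S. Arora et al. Simple linear attention language models balance the recall-throughput tradeoff. *ICML*, 2024.
- A. Ashikhmin, G. Kramer and S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inf. Theory*, 2004.
- E. Blokh and V. Zyablov. Coding of generalized concatenated codes. *Probl. Inf. Transm.*, 1974.
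- Z. Chen, O. Mayné i Comas, Z. Jin, D. Luo and M. Soljačić. L²M: Mutual information scaling law for long-context language modeling. arXiv:2503.04725, 2025.
- Ł. Dębowski. The relaxed Hilberg conjecture: a review and new experimental support. *J. Quant. Linguistics*, 2015.
- A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- A. Fazeli, H. Hassani, M. Mondelli and A. Vardy. Binary linear codes with optimal scaling: polar codes with large kernels. *IEEE Trans. Inf. Theory*, 2021.
- [FR] Finite-round theory of discrete diffusion: dependency depth and space-time information bounds. arXiv:2612.09773, 2026.
- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- V. Guruswami, A. Riazanov and M. Ye. Arıkan meets Shannon: polar codes with near-optimal convergence to channel capacity. *STOC*, 2020.
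- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 2006.
- W. Hilberg. Der bekannte Grenzwert der redundanzfreien Information in Texten: eine Fehlinterpretation der Shannonschen Experimente? *Frequenz*, 1990.
- H. Imai and S. Hirakawa. A new multilevel coding method using error-correcting codes. *IEEE Trans. Inf. Theory*, 1977.
- D. Kingma, T. Salimans, B. Poole and J. Ho. Variational diffusion models. *NeurIPS*, 2021.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- [PS] Point-to-set correlations and masked diffusions. arXiv:2612.06473, 2026.
- S. Sahoo et al. Simple and effective masked diffusion language models. *NeurIPS*, 2024.
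- C. Sanford, D. Hsu and M. Telgarsky. Representational strengths and limitations of transformers. *NeurIPS*, 2023.
- C. Shannon. Certain results in coding theory for noisy channels. *Information and Control*, 1957.
- J. Shi, K. Han, Z. Wang, A. Doucet and M. Titsias. Simplified and generalized masked diffusion for discrete data. *NeurIPS*, 2024.
- H.-P. Wang and I. Duursma. Polar codes' simplicity, random codes' durability. *IEEE Trans. Inf. Theory*, 2021.
- A. Wyner. The wire-tap channel. *Bell Syst. Tech. J.*, 1975.
- E. Xie et al. SANA: Efficient high-resolution image synthesis with linear diffusion transformers. *ICLR*, 2025.
- J. N. Yan, J. Gu and A. Rush. Diffusion models without attention. *CVPR*, 2024.
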